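\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\xc}{\mathrm{xc}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Extension Complexity of Super-stable and\\ Strongly Stable Matching Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the stable matching problem with pairwise preferences is a bipartite graph on $n$ vertices in which each vertex compares its neighbors by an asymmetric relation. Linear descriptions with $O(n^2)$ inequalities are known for the super-stable matching polytope when the relations are partial orders \cite{hu}, and for the strongly stable matching polytope when they are lists with ties \cite{kunysz,hu}. We determine how far these two results extend. With partial orders on both sides, even of height two, the worst-case extension complexity of the strongly stable matching polytope is $2^{\Theta(n\log n)}$. Thus, up to a constant in the exponent, no linear or semidefinite formulation improves on listing all matchings. For super-stable matchings, allowing any one intransitive relation on three neighbors raises the worst case to $2^{\Theta(n)}$. It rises no further, because every instance has at most $2^n$ super-stable matchings, even if preferences have cycles. For both notions we characterise the pairs of hereditary preference classes, each containing the strict orders, that admit formulations of polynomial size. The lower bounds are reductions from a theorem of Pelleriti and Pokutta on stable set polytopes \cite{pp}. We also show that, under the Exponential Time Hypothesis, the existence of a strongly stable matching with partial orders cannot be decided in $2^{o(n\log n)}$ time.
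\end{abstract}

\section{Introduction}
An instance of the stable matching problem with pairwise preferences is a bipartite graph $G=(A\cup B,E)$ with $n$ vertices and $m$ edges, together with an asymmetric relation $\succ_v$ on the neighbors of each vertex $v$. The vertices in $A$ are men and those in $B$ are women. We read $x\succ_v y$ as ``$v$ prefers $x$ to $y$'', and call $v$ {\em indifferent} between $x$ and $y$ if it prefers neither to the other. The relation may be intransitive and may contain cycles of length at least three. We write $M(v)$ for the partner of $v$ in a matching $M$, with $M(v)=\emptyset$ if there is none. Every neighbor is preferred to $\emptyset$. The matching $M$ is {\em super-stable} if every edge outside $M$ has an end that prefers its partner to the other end. It is {\em strongly stable} if every edge outside $M$ either has such an end, or has both ends indifferent between their partners and each other. The convex hulls of the incidence vectors of these matchings are denoted by $SUSM(G)$ and $SSM(G)$, respectively.

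Both notions are due to Irving \cite{irving}. Hu and Garg \cite{hu} described $SUSM(G)$ by $O(n^2)$ inequalities for lists with ties, and showed that their system remains correct for arbitrary partial orders. By a similar argument they reproved Kunysz's description \cite{kunysz} of $SSM(G)$ for lists with ties. Two questions follow. Can the result for strong stability also be carried over to partial orders? Can the result for super-stability be carried beyond them?

In this paper we answer both questions in the negative and determine the size of the formulations that are needed. We allow extra variables. The {\em extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps onto $P$ under an affine map. All our bounds hold for semidefinite formulations as well.

Our main result is that, for partial orders, the worst-case extension complexity of $SSM(G)$ is $2^{\Theta(n\log n)}$. The number of matchings does not explain this: a complete graph in which everybody is indifferent has $(n/2)!$ strongly stable matchings and a compact description. Nor can constant-size gadgets give such a bound, since a graph of bounded degree has only $2^{O(n)}$ matchings. In Section \ref{sec:poset} we let a single vertex store $\Theta(\log n)$ freely chosen bits in the identity of its partner. This simulates any 3-CNF formula of size $N$ with $O(N/\log N)$ vertices. The same construction shows that, under the Exponential Time Hypothesis (ETH), no algorithm decides the existence of a strongly stable matching in $2^{o(n\log n)}$ time.

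Our second result is that transitivity is exactly the boundary for the theorem of Hu and Garg. Take any intransitive relation on three elements. If the women may use it, and all other lists are strict, then $SUSM(G)$ can need $2^{\Omega(n)}$ inequalities. This is as bad as super-stability gets, since we prove that no instance has more than $2^n$ super-stable matchings. Both proofs are in Section \ref{sec:super}.

In Section \ref{sec:strong} we find the corresponding boundary for strong stability. Among hereditary classes of preferences that contain the strict orders, polynomial size is possible only for ties on both sides, or for strict lists on one side and partial orders on the other. We also prove upper bounds of $2^{O(n)}$ when one side has ties and when both sides have interval orders. Table \ref{tab} shows the outcome for the standard classes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
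\begin{tabular}{l|cccc}
 & strict & ties & partial order & acyclic or asymmetric\\ \hline
strict & $O(n^2)$ & $O(n^2)$ & $O(n^2)$ & $2^{\Theta(n)}$\\
ties & & $O(n^2)$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
partial order & & & $2^{\Theta(n\log n)}$ & $2^{\Theta(n\log n)}$\\
acyclic or asymmetric & & & & $2^{\Theta(n\log n)}$
\end{tabular}
\caption{Worst-case extension complexity of $SSM(G)$, by the preferences of the two sides. The polynomial entries follow from \cite{kunysz,hu}. The other entries are proved here.}
\label{tab}
\end{table}

\subsection{Related Works}
For strict lists the stable matching polytope was described by Vande Vate \cite{vate} and Rothblum \cite{rothblum}. Irving, Manlove and Scott \cite{ims} proved that deciding the existence of a strongly stable matching is NP-complete for partial orders. Following Farczadi et al.\ \cite{fgk}, Cseh and Juhos \cite{cj} classified the existence problem for the classes in Table \ref{tab}. They gave polynomial algorithms for strong stability when one side has ties, and for super-stability when one side has partial orders, with any asymmetric relations on the other side. Our exponential lower bounds already apply within these two tractable cases. We know of no earlier superpolynomial lower bound for $SUSM(G)$ or $SSM(G)$ in bipartite graphs. Faenza and Kavitha \cite{fk} proved one for popular matchings, also by a reduction from stable sets.

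G\"o\"os, Jain and Watson \cite{gjw} constructed bounded-degree graphs on $h$ vertices whose stable set polytopes have extension complexity $2^{\Omega(h/\log h)}$. A recent preprint of Pelleriti and Pokutta \cite{pp} obtains $2^{\Omega(h)}$, also for semidefinite formulations, and we use it as a black box. With \cite{gjw} in its place, our reductions give lower bounds for linear formulations with exponents smaller by a factor $O(\log n)$.

For strict lists, Karlin, Oveis Gharan and Weber \cite{kow} proved that there are $2^{O(n)}$ stable matchings. Palmer and P\'alv\"olgyi \cite{palmer} introduced an entropy argument with a random order of revelation. Kawarabayashi, Wada and Yoneda \cite{kwy} refined it, revealing only the men, to obtain $2.999^{k}$ for $k$ men and $k$ women; see also \cite{onesided}. We follow this method. The proofs in \cite{kow,palmer,kwy} use the rotation poset, which we replace by an inequality for tournaments.

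Miyazaki and Tamaki \cite{mt} recently showed that a largest weakly stable matching can be found in $2^{O(n)}$ time for lists with ties. We use their counting argument for interval orders, and we show that under ETH their running time is impossible for partial orders. The idea of packing logarithmically many variables into one, so that two packs interact at most once, comes from the lower bounds of Cygan et al.\ \cite{cygan} for graph embedding problems.

\section{Preliminaries}
We first fix terminology and state the known results on which we rely.

A {\em domain} is a class of finite asymmetric relations that contains all strict linear orders and is closed under isomorphism and under restriction to subsets. We write $\mathcal L\subset\mathcal T\subset\mathcal I\subset\mathcal P$ for the domains of linear orders, lists with ties, interval orders and partial orders. A partial order lies in $\mathcal T$ if and only if no three of its elements span exactly one comparable pair. That three-element order is called $\mathbf{2+1}$. A partial order lies in $\mathcal I$ if and only if the sets $\{y:y\succ x\}$ form a chain under inclusion, and then so do the sets $\{y:x\succ y\}$. A partial order has {\em height at most two} if it has no chain of three elements. In an {\em $(\mathcal A,\mathcal B)$-instance} the relations of the men lie in $\mathcal A$ and those of the women lie in $\mathcal B$. {\em Worst case} refers to the maximum over instances with at most $n$ vertices.

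\begin{thm}[\cite{hu,kunysz}]\label{thm:known}
If $G$ is a $(\mathcal P,\mathcal P)$-instance, then $SUSM(G)$ is described by $O(n+m)$ linear inequalities. If $G$ is a $(\mathcal T,\mathcal T)$-instance, then so is $SSM(G)$.
\end{thm}

The semidefinite extension complexity of $P$ is the least $r$ such that $P$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. It is at most $\xc(P)$, which is at most the number of vertices of $P$. Neither measure increases under affine maps. Let $STAB(H)$ be the convex hull of the incidence vectors of the independent sets of a graph $H$.

\begin{thm}[{\cite[Main Theorem 4]{pp}}]\label{thm:pp}
There are constants $c>0$ and $d$ such that, for every sufficiently large $h$, some graph $H$ with $h$ vertices and maximum degree at most $d$ has a polytope $STAB(H)$ of linear and semidefinite extension complexity at least $2^{ch}$.
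\end{thm}

Each of our lower bounds on extension complexity maps a matching polytope linearly onto $STAB(H)$, and each upper bound is a linear formulation. So every such bound below holds for both measures.

Let $\sigma_v(x,y)$ be $1$ if $x\succ_v y$, be $-1$ if $y\succ_v x$, and be $0$ otherwise. The {\em slack} of an edge $(a,b)$ in a matching $M$ is
\[
s_M(a,b)=\sigma_a(M(a),b)+\sigma_b(M(b),a).
\]
Edges of $M$ have slack $0$. The matching is strongly stable if and only if every slack is nonnegative. It is super-stable if and only if one of the two terms equals $1$ for every edge outside $M$. Hence super-stable matchings are strongly stable, and the two notions coincide if one side has strict lists.

The next lemma is the complementary slackness behind the self-duality in \cite{hu,kunysz}. For lists with ties see also Manlove \cite{manlove}. We include a proof because we need it without transitivity.

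\begin{lem}\label{lem:tight}
Let $M$ and $N$ be strongly stable matchings. Then they cover the same vertices, and $s_M(e)=0$ for every $e\in N$. If both are super-stable and $M(v)\ne N(v)$, then $v$ is not indifferent between $M(v)$ and $N(v)$.
\end{lem}
\begin{proof}
Put $g(v)=\sigma_v(M(v),N(v))$. The sum $g(a)+g(b)$ equals $s_M(a,b)$ if $(a,b)\in N$, and equals $-s_N(a,b)$ if $(a,b)\in M$. Writing $V(M)$ and $V(N)$ for the covered sets, we get
\[
\sum_{e\in N}s_M(e)+\sum_{e\in M}s_N(e)=\sum_{v\in V(N)}g(v)-\sum_{v\in V(M)}g(v)=-|V(M)\oplus V(N)|.
\]
Every term on the left is nonnegative, so all of them vanish and $V(M)=V(N)$. For the last claim, the edge joining $v$ and $N(v)$ lies outside $M$. One term of its slack is $1$, so the other is $-1$, and neither is $0$.
\end{proof}

We write $V^*$ for the set of vertices covered by the strongly stable matchings, when these exist.

\section{Partial Order Preference Lists}\label{sec:poset}
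In this section we prove the main result, in a form that is tight for every sufficiently large bound on the list lengths.

\begin{thm}\label{thm:main}
There is a constant $\Delta_0$ such that, for $\Delta_0\le\Delta\le n$, the worst-case extension complexity of $SSM(G)$ over instances with maximum degree at most $\Delta$ and partial orders of height at most two is $2^{\Theta(n\log\Delta)}$. Without a bound on the degree it is $2^{\Theta(n\log n)}$.
\end{thm}

The proof passes through an intermediate problem. A {\em rectangle system} consists of two disjoint sets $L$ and $R$ of variables, a finite nonempty set $D_i$ of values for each variable $i$, and a set of constrained pairs $(i,j)\in L\times R$. Each constrained pair has one forbidden rectangle $S_{ij}\times T_{ij}\subseteq D_i\times D_j$. A {\em solution} is an assignment $z$ such that $(z_i,z_j)\notin S_{ij}\times T_{ij}$ for all constrained pairs.

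\subsection{From Rectangle Systems to Matchings}
We want to spend $O(1)$ vertices per variable, however many values it has. So the vertices that represent variables must share their possible partners, and yet every combination of values must be attainable by a matching. The following lemma arranges this. Its proof is the standard second-moment bound for sets with small intersections.

\begin{lem}\label{lem:curves}
Let $p$ be an odd prime and $r\le p(p-1)/2$. Let $f_1,\dots,f_r$ be distinct polynomials of the form $\alpha t+\beta t^2$ over $\mathbb F_p$. For all $c_1,\dots,c_r\in\mathbb F_p$ there are distinct points $(t_i,y_i)\in\mathbb F_p^2$ with $y_i-f_i(t_i)=c_i$.
\end{lem}
\begin{proof}
Each curve $\{(t,f_i(t)+c_i):t\in\mathbb F_p\}$ has $p$ points. Two curves share at most two points, since $f_i-f_j$ is nonconstant and has degree at most two. Take any $k\geq 1$ of the curves, and let $\nu(q)$ count those passing through the point $q$. Then
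\[
\sum_q\nu(q)=kp,\qquad \sum_q\nu(q)^2\le kp+2k(k-1)\le kp^2.
\]
By the Cauchy--Schwarz inequality, these curves cover at least $(kp)^2/(kp^2)=k$ points. Hall's theorem gives distinct representatives.
\end{proof}

Consider a rectangle system and an odd prime $p\ge\max_i|D_i|$. Fix surjections $\pi_i:\mathbb F_p\to D_i$. We build an instance $G$ as follows.

An {\em $L$-block} is a complete bipartite graph with $p^2$ men and $p^2$ women, the women being the points of $\mathbb F_p^2$. Up to $p(p-1)/2$ of its men represent variables of $L$, and they receive distinct polynomials as in Lemma \ref{lem:curves}. An {\em $R$-block} is the same with men and women exchanged, and holds variables of $R$. We take as few disjoint blocks as are needed to give each variable $i$ its own vertex $v_i$, with polynomial $f_i$. The vertex $v_i$ labels each neighbor $u=(t,y)$ in its block with the value
\[
\lambda_i(u)=\pi_i\bigl(y-f_i(t)\bigr).
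\]
For every constrained pair $(i,j)$ we add a {\em test edge} between the man $v_i$ and the woman $v_j$, and the following preferences:
\begin{itemize}
\item $v_i$ prefers to $v_j$ every block neighbor $u$ with $\lambda_i(u)\notin S_{ij}$;
\item $v_j$ prefers $v_i$ to every block neighbor $u$ with $\lambda_j(u)\in T_{ij}$.
\end{itemize}
There are no other preferences. A man only ever prefers a block edge to a test edge, and a woman only ever prefers a test edge to a block edge. So all relations are partial orders of height at most two. A full block has $4p/(p-1)\le6$ vertices per variable, and therefore
\begin{equation}\label{eq:size}
n\le 6(|L|+|R|)+4p^2.
\end{equation}

\begin{lem}\label{lem:rect}
Every strongly stable matching $M$ of $G$ is a union of perfect matchings of the blocks. The assignments $z_i=\lambda_i(M(v_i))$ obtained from strongly stable matchings are exactly the solutions of the rectangle system.
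\end{lem}
\begin{proof}
Suppose that a woman $b$ of an $L$-block is unmatched in $M$, and let $a$ be a man of that block. He prefers nobody to $b$, so $s_M(a,b)\le-1$, a contradiction. These women have no test edges, so every $L$-block is perfectly matched within itself and $M$ contains no test edge. If an $R$-block were not perfectly matched, it would contain an edge with two unmatched ends, which has slack $-2$.

Now let $M$ be any union of perfect matchings of the blocks. All block edges have slack $0$. A test edge has slack
\[
s_M(v_i,v_j)=\mathbf 1[z_i\notin S_{ij}]-\mathbf 1[z_j\in T_{ij}],
\]
which is negative exactly when $(z_i,z_j)\in S_{ij}\times T_{ij}$. So $M$ is strongly stable if and only if $z$ is a solution.

It remains to see that every assignment $z$ comes from such a union. Choose $c_i\in\pi_i^{-1}(z_i)$, match the vertices $v_i$ of each block by Lemma \ref{lem:curves}, and match the rest of the block arbitrarily.
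\end{proof}

\subsection{From Formulas to Rectangle Systems}
The {\em size} of a CNF formula is its number of variables plus its number of clauses. We call a formula {\em monotone} if each clause has between one and three literals, all of the same sign. Any 3-CNF formula can be made monotone at the cost of a factor four in size: for every variable $x$ add a variable $x'$ and the clauses $x\vee x'$ and $\neg x\vee\neg x'$, and replace $\neg x$ by $x'$ in the original clauses.

\begin{lem}\label{lem:formula}
There is a constant $C$ with the following property. Let $\varphi$ be a monotone formula of size at most $N$, and let $k\ge1$ be an integer with $81^k\le N$. In time polynomial in $N$ one can construct an instance $G$, with at most $CN/k$ vertices and partial orders of height at most two, such that the convex hull of the satisfying assignments of $\varphi$ is a linear image of $SSM(G)$. If every variable occurs in at most $d$ clauses, then $G$ has maximum degree at most $4\cdot9^k+(d+3)k$.
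\end{lem}
\begin{proof}
Divide the clauses into at most $N/k+2$ groups, each consisting of at most $k$ clauses of the same sign. These groups form $R$. A value of a group is a selection of one literal from each of its clauses.

Join two Boolean variables if they occur in a common group. The resulting graph has $O(kN)$ edges. A greedy proper coloring has an edge between any two color classes, so it uses $O(\sqrt{kN})$ colors. Divide each color class into as few groups of at most $k$ variables as possible. These groups form $L$. A value of a group is a truth assignment to its variables. Since $k^3\le N$, we have $|L|\le N/k+O(\sqrt{kN})=O(N/k)$.

Let $i\in L$ and $j\in R$. By the coloring, at most one Boolean variable of $i$ occurs in $j$. If there is one, then it occurs in $j$ with a single sign, say as the literal $\ell$. In that case we constrain $(i,j)$. Let $S_{ij}$ consist of the assignments that make $\ell$ false, and let $T_{ij}$ consist of the selections that pick $\ell$ from at least one clause. A solution of this rectangle system is precisely a truth assignment together with a selection of a true literal from every clause.

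All value sets have size at most $3^k$. Choose a prime $p$ with $3^k\le p\le2\cdot3^k$ and build $G$ as above. Since $p^2\le4\sqrt N\le 4N/k$, inequality (\ref{eq:size}) gives $n=O(N/k)$. For a Boolean variable in the group $i$, add up the coordinates of those block edges $(v_i,u)$ for which $\lambda_i(u)$ makes it true. By Lemma \ref{lem:rect}, this linear map takes the strongly stable matchings onto the satisfying assignments. Finally, a vertex has $p^2$ block edges and at most $\max(d,3)\,k$ test edges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound holds because $G$ has at most $(\Delta+1)^n$ matchings.

For the lower bound, take $c$ and $d$ from Theorem \ref{thm:pp} and $C$ from Lemma \ref{lem:formula}, and put
\[
k=\lfloor\tfrac12\log_{81}\Delta\rfloor,\qquad N=\lfloor nk/C\rfloor,\qquad h=\lfloor N/(d+1)\rfloor.
\]
If $\Delta_0$ is large enough, then $k\ge1$, $81^k\le\sqrt n\le N$ and $4\cdot9^k+(d+3)k\le\Delta$, and Theorem \ref{thm:pp} provides a graph $H$ on $h$ vertices. The formula with a clause $\neg x_u\vee\neg x_v$ for every edge $uv$ of $H$ is monotone and has size at most $N$. Lemma \ref{lem:formula} gives an instance $G$, with at most $n$ vertices and degree at most $\Delta$, for which $STAB(H)$ is a linear image of $SSM(G)$. The extension complexity of $SSM(G)$ is therefore at least $2^{ch}=2^{\Omega(n\log\Delta)}$.
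\end{proof}

\subsection{Running Time Lower Bounds}
A matching is {\em weakly stable} if there is no edge whose ends both prefer each other to their partners. By the sparsification lemma \cite{ipz}, ETH implies that the satisfiability of 3-CNF formulas of size $N$ cannot be decided in $2^{o(N)}$ time.

\begin{cor}
Assume ETH. For instances with partial orders of height at most two, no algorithm decides in $2^{o(n\log n)}$ time whether a strongly stable matching exists. The same holds for deciding whether a perfect weakly stable matching exists.
\end{cor}
\begin{proof}
Make the given formula monotone, let $N$ be its size, and apply Lemma \ref{lem:formula} with $k=\lfloor\log_{81}N\rfloor$. The instance has a strongly stable matching if and only if the formula is satisfiable, and $n\log n=O(N)$.

For the second claim, replace the preferences of the men: for each constrained pair $(i,j)$, let $v_i$ prefer $v_j$ to every block neighbor $u$ with $\lambda_i(u)\in S_{ij}$. The women of the $L$-blocks have only block edges, so every perfect matching of $G$ is a union of perfect matchings of the blocks. Such a union is weakly stable if and only if its assignment is a solution of the rectangle system.
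\end{proof}

\section{The Super-stable Matching Polytope}\label{sec:super}
For super-stability there are only two rates of growth, and transitivity separates them.

\begin{thm}\label{thm:super}
Let $\mathcal A$ and $\mathcal B$ be domains. The worst-case extension complexity of $SUSM(G)$ over $(\mathcal A,\mathcal B)$-instances is $O(n^2)$ if $\mathcal A,\mathcal B\subseteq\mathcal P$, and is $2^{\Theta(n)}$ otherwise. The lower bound holds for instances of maximum degree three.
\end{thm}

\subsection{The Number of Super-stable Matchings}
\begin{thm}\label{thm:count}
Every instance with asymmetric preferences on $n$ vertices has at most $2^n$ super-stable matchings.
\end{thm}
\begin{proof}
Suppose that the set $\mathcal M$ of super-stable matchings is nonempty. For a man $a\in V^*$, let $K_a=\{M(a):M\in\mathcal M\}$. By Lemma \ref{lem:tight}, the relation $\succ_a$ is a tournament on $K_a$, and
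\begin{equation}\label{eq:opposite}
\sigma_a(M(a),w)=-\sigma_w(M(w),a)\qquad\text{for all }M\in\mathcal M,\ w\in K_a.
\end{equation}

Choose $M\in\mathcal M$ uniformly. Give each man $a\in V^*$ an independent uniform time $\tau_a\in[0,1]$, and reveal the partners of the men in order of time. Call $w\in K_a$ {\em exposed} for $a$ if her partner is revealed before $a$, that is, if $\tau_{M(w)}<\tau_a$. Call $b\in K_a$ a {\em candidate} for $a$ if $\sigma_a(b,w)=\sigma_a(M(a),w)$ for all exposed $w$. Let $X_a$ be the number of candidates. The set of candidates contains $M(a)$, and by (\ref{eq:opposite}) it is determined by what has been revealed before $a$. Apply the chain rule for entropy with the times fixed, and then average over the times. This gives
\[
\ln|\mathcal M|\le\sum_{a\in A\cap V^*}\mathbb E[\ln X_a].
\]

Fix $M$, $a$ and $\tau_a=t>0$. The women in $K_a\setminus\{M(a)\}$ have distinct partners other than $a$, so they are exposed independently, each with probability $t$. They split into $K^-=\{b\in K_a:M(a)\succ_a b\}$ and $K^+=\{b\in K_a:b\succ_a M(a)\}$.

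For $b\in K^-$ let $I(b)=\{w\in K^-:w\succ_a b\}$. Every $w\in I(b)\cup\{b\}$ has $\sigma_a(M(a),w)=1\ne\sigma_a(b,w)$. So $b$ is a candidate with probability at most $(1-t)^{1+|I(b)|}$. On the other hand, consider for each $b\in K^-$ the event that $b$ is exposed and no member of $I(b)$ is. These events are disjoint, because of any two women in $K^-$ one is preferred to the other. Hence
\[
\sum_{b\in K^-}t(1-t)^{|I(b)|}\le1,
\]
and the expected number of candidates in $K^-$ is at most $(1-t)/t$. The same argument applies to $K^+$, with $I(b)=\{w\in K^+:b\succ_a w\}$. So the conditional expectation of $X_a$ is at most $1+2(1-t)/t=(2-t)/t$. By Jensen's inequality,
\[
\mathbb E[\ln X_a]\le\int_0^1\ln\frac{2-t}{t}\,dt=\ln4.
\]
At most $n/2$ men lie in $V^*$, so $|\mathcal M|\le4^{n/2}$.
\end{proof}

\subsection{Intransitive Preferences}\label{sec:cycles}
We encode each vertex of a graph $H$ by a cycle with two stable states, in the spirit of Feder's reduction from vertex cover to stable roommates \cite{feder}. For $u\in V(H)$, the cycle $C_u$ has men $a_1,\dots,a_r$ and women $b_1,\dots,b_r$, where $r=\deg_H(u)+2$ and indices are taken modulo $r$. The man $a_i$ prefers $b_i$ to $b_{i+1}$, and the woman $b_i$ prefers $a_{i-1}$ to $a_i$. The cycle has two perfect matchings. We call $\{(a_i,b_i)\}_i$ the state $z_u=0$ and $\{(a_i,b_{i+1})\}_i$ the state $z_u=1$. In both states every edge of the cycle has slack $0$, and $z_u$ equals the coordinate of the edge $(a_1,b_2)$.

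Each vertex of a cycle will receive at most one further edge, again called a test edge. A man ranks his test edge strictly between his two cycle edges. His list is then strict, and his term in the slack of the test edge is $1-2z_u$.

\begin{lem}\label{lem:intransitive}
Let $Q$ be an asymmetric relation on $\{q_1,q_2,q_3\}$ in which $q_1\succ q_2$ and $q_2\succ q_3$ hold but $q_1\succ q_3$ does not. For every graph $H$ there is an instance $G$ with $O(|V(H)|+|E(H)|)$ vertices and degree at most three such that $STAB(H)$ is a linear image of $SUSM(G)=SSM(G)$. Every man has a strict list, and every woman has a strict list or a copy of $Q$.
\end{lem}
\begin{proof}
For each edge $uv$ of $H$, taken in one orientation, add a test edge between an unused man $a$ of $C_u$ and an unused woman $b$ of $C_v$. Give $b$ the relation $Q$, where $q_1$ is her partner in state $1$, $q_2$ is her partner in state $0$, and $q_3=a$. This agrees with her preference within the cycle. Her term in the slack of $(a,b)$ is $1$ if $z_v=0$, and is $0$ or $-1$ if $z_v=1$. So the slack is negative exactly when $z_u=z_v=1$. A choice of states is therefore strongly stable if and only if $z$ is the incidence vector of an independent set.

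In particular, $z=0$ gives a perfect strongly stable matching, and in it every test edge has positive slack. By Lemma \ref{lem:tight}, every strongly stable matching is perfect and avoids the test edges, so it is a choice of states. The two polytopes coincide because the men have strict lists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
The upper bounds are Theorems \ref{thm:known} and \ref{thm:count}. Suppose that one domain, say $\mathcal B$, contains an intransitive relation. Being closed under restriction, it contains a relation $Q$ as in Lemma \ref{lem:intransitive}. Apply that lemma to a graph from Theorem \ref{thm:pp} with $h=\Theta(n)$ vertices.
\end{proof}

\section{The Strongly Stable Matching Polytope}\label{sec:strong}
We return to strong stability and treat the ground between Theorem \ref{thm:known} and Theorem \ref{thm:main}.

\subsection{Beyond Ties}
\begin{lem}\label{lem:twoone}
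For every graph $H$ there is an instance $G$ with $O(|V(H)|+|E(H)|)$ vertices and degree at most three such that $STAB(H)$ is a linear image of $SSM(G)$. Every man has a strict list or a list that consists of two tied women. Every woman has a strict list or the order $\mathbf{2+1}$.
\end{lem}
\begin{proof}
Start with the cycles of Section \ref{sec:cycles}. For each edge $uv$ of $H$, add a new $4$-cycle with men $y,y'$ and women $w_u,w_v$. Both men are indifferent between the two women. Join $w_u$ by a test edge to an unused man $a$ of $C_u$. Her only preference is $y\succ_{w_u}a$. Join $w_v$ to an unused man $a'$ of $C_v$ in the same way, her only preference being $y\succ_{w_v}a'$.

Let $M$ be a perfect matching that avoids the test edges. All other edges have slack $0$, and
\[
s_M(a,w_u)=1-2z_u+\mathbf 1[M(w_u)=y].
\]
So this test edge requires exactly that $M(w_u)=y$ whenever $z_u=1$, and likewise for $v$. The $4$-cycle can meet both requirements unless $z_u=z_v=1$. Hence a choice of states extends to a strongly stable matching of this form if and only if it describes an independent set. For $z=0$ all test edges have positive slack, so by Lemma \ref{lem:tight} every strongly stable matching has this form.
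\end{proof}

Both of our remaining upper bounds use the following case of Balas's formulation for a union of polytopes \cite{balas}. In proving them we may assume that $G$ has an edge and a strongly stable matching, so that $V^*\neq\emptyset$.

\begin{lem}\label{lem:union}
If the strongly stable matchings of $G$ are exactly the perfect matchings of the subgraphs $(V^*,E_1),\dots,(V^*,E_q)$, then $\xc(SSM(G))\le qm$.
\end{lem}
\begin{proof}
Write $x=\sum_ix^i$, where $x^i\ge0$ is supported on $E_i$ and has the same sum $\mu_i$ at every vertex of $V^*$, and $\sum_i\mu_i=1$. Bipartite perfect matching polytopes are integral, so this system projects onto $SSM(G)$.
\end{proof}

\subsection{Ties on One Side}
Suppose that the men have lists with ties and the women have any asymmetric relations. The {\em level vector} of a strongly stable matching records, for each man in $V^*$, the tie that contains his partner. It determines the man's term in every slack.

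\begin{lem}\label{lem:levels}
The strongly stable matchings have at most $2^n$ distinct level vectors.
\end{lem}
\begin{proof}
If we delete the edges that lie in no strongly stable matching, then every strongly stable matching stays strongly stable. So we may assume that there are no such edges. By Lemma \ref{lem:tight}, every edge now has slack $0$ in every strongly stable matching.

Give the edges distinct powers of two as weights. For each level vector, choose the lightest strongly stable matching with that vector. Let $M$ and $N$ be two chosen matchings. Then $M\oplus N$ is a union of disjoint cycles, and $\sigma_v(M(v),N(v))$ takes opposite values at the two ends of each of their edges. So on each cycle all men prefer $M$, or all men prefer $N$, or all vertices are indifferent. We claim that the third kind does not occur.

Suppose that $Z$ is a cycle of the third kind. Obtain $J$ from $M$ by switching to $N$ on all cycles whose men prefer $N$, and let $J'=J\oplus Z$. In $J$, every man does at least as well as in both $M$ and $N$, and every woman has her partner from $M$ or from $N$. So each slack in $J$ is at least the corresponding slack in $M$ or in $N$, and $J$ is strongly stable. The same holds for $J'$. These two matchings have the same level vector and all their slacks are $0$. Hence, for every woman $b$ on $Z$ and every neighbor $a$ of $b$,
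\[
\sigma_b(M(b),a)=-\sigma_a(J(a),b)=-\sigma_a(J'(a),b)=\sigma_b(N(b),a).
\]
So switching along $Z$ changes no term of any slack. It follows that $M\oplus Z$ and $N\oplus Z$ are strongly stable and have the level vectors of $M$ and $N$, respectively. The two switches change the weight by opposite nonzero amounts, which contradicts the choice of $M$ or of $N$.

By the claim, every edge of $N\setminus M$ has an end that prefers its partner in $M$. Therefore all chosen matchings are super-stable in the instance formed by the union of their edges. Theorem \ref{thm:count} bounds their number by $2^n$.
\end{proof}

\begin{cor}\label{cor:ties}
If one side has lists with ties, then $\xc(SSM(G))\le m2^n$.
\end{cor}
\begin{proof}
For a level vector $\ell$, let $E_\ell$ be the union of the strongly stable matchings with that vector. Let $P$ be a perfect matching of $(V^*,E_\ell)$ and let $(a,b)\in E$. Some strongly stable matching $M$ with level vector $\ell$ has $M(b)=P(b)$. Every man of $V^*$ has his partners in $P$ and $M$ in the same tie, so $s_P(a,b)=s_M(a,b)\ge0$. Thus $P$ is strongly stable, and Lemmas \ref{lem:union} and \ref{lem:levels} apply.
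\end{proof}

\subsection{Interval Orders}
The following lemma restates the counting argument of Miyazaki and Tamaki \cite{mt} in the form that we need.

\begin{lem}\label{lem:split}
Let every vertex of $G$ have a linear order on its edges. There is a family $\mathcal F$ of at most $8^n$ subsets of $E$ with the following property. If every vertex selects a prefix of its order, and no edge is selected by both ends, then some $F\in\mathcal F$ contains all edges selected by women and no edge selected by a man.
\end{lem}
\begin{proof}
Let each woman mark the first of her edges that is selected by a man, if there is one. Let $F$ contain, for each woman, her edges before the marked one, or all her edges if she marks none. This set has the required property. It remains to count the possible sets of marked edges.

Let $c_a$ be the number of marked edges at the man $a$. Since $\sum_ac_a\le|B|$, there are at most $\binom n{|B|}\le2^n$ possible vectors $c$. Given $c$, read the orders as strict preference lists and replace $a$ by $c_a$ copies, which his neighbors rank consecutively in order of index. Assign the $i$-th best marked edge of $a$ to his $i$-th copy. This matching is stable. Indeed, a woman cannot block with an earlier copy of the man she marked, since that copy has a partner he prefers. Any other edge that she prefers lies outside the prefix of its man, so all his copies prefer their partners to her. The new instance has at most $2|B|$ vertices, and hence at most $4^n$ stable matchings by Theorem \ref{thm:count}.
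\end{proof}

\begin{cor}\label{cor:interval}
If $G$ is an $(\mathcal I,\mathcal I)$-instance, then $\xc(SSM(G))\le m\,64^n$.
\end{cor}
\begin{proof}
For a vertex $v$ with partner $x$, possibly $\emptyset$, let $U_v(x)$ be the set of edges from $v$ to neighbors $y$ with $\sigma_v(x,y)<0$. Define $W_v(x)$ in the same way with $\sigma_v(x,y)\le0$. A matching $M$ is strongly stable if and only if, for all $a\in A$ and $b\in B$,
\[
U_a(M(a))\cap W_b(M(b))=\emptyset\qquad\text{and}\qquad W_a(M(a))\cap U_b(M(b))=\emptyset.
\]
In an interval order the sets $U_v(x)$ form a chain, so they are prefixes of one linear order on the edges at $v$. The sets $W_v(x)$ are prefixes of another. Lemma \ref{lem:split} gives a family $\mathcal F$ for the first condition and a family $\mathcal F'$ for the second. Hence $M$ is strongly stable if and only if some pair $(F,F')\in\mathcal F\times\mathcal F'$ satisfies, for all $a$ and $b$,
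\[
U_a(M(a))\subseteq E\setminus F,\quad W_b(M(b))\subseteq F,\quad W_a(M(a))\subseteq E\setminus F',\quad U_b(M(b))\subseteq F'.
\]
Keep only the pairs for which some matching satisfies these inclusions. For such a pair, the inclusions hold at the unmatched vertices outside $V^*$, and they restrict the partner of each vertex of $V^*$ separately. So the matchings that satisfy them are the perfect matchings of a subgraph on $V^*$. Apply Lemma \ref{lem:union}.
\end{proof}

The following theorem collects our results on strong stability and covers every entry of Table \ref{tab}.

\begin{thm}\label{thm:strong}
Let $\mathcal A$ and $\mathcal B$ be domains, and let $f(n)$ be the worst-case extension complexity of $SSM(G)$ over $(\mathcal A,\mathcal B)$-instances.
\begin{enumerate}
\item[(i)] If both domains are contained in $\mathcal T$, or one equals $\mathcal L$ and the other is contained in $\mathcal P$, then $f(n)=O(n^2)$.
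\item[(ii)] In every other case $f(n)\ge2^{\Omega(n)}$, even for maximum degree three. If in addition one domain is contained in $\mathcal T$, or both are contained in $\mathcal I$, then $f(n)=2^{\Theta(n)}$.
\item[(iii)] If both domains contain all partial orders of height at most two, then $f(n)=2^{\Theta(n\log n)}$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Theorem \ref{thm:known}, since $SSM(G)=SUSM(G)$ when one side is strict.

Suppose that (i) does not apply. If some domain contains an intransitive relation, use Lemma \ref{lem:intransitive}. Otherwise both domains are contained in $\mathcal P$ and neither equals $\mathcal L$, so both contain a tie of two elements. Moreover one of them, say $\mathcal B$, is not contained in $\mathcal T$, and so contains $\mathbf{2+1}$. Then use Lemma \ref{lem:twoone}. In both cases Theorem \ref{thm:pp} gives the lower bound in (ii). The upper bounds are Corollaries \ref{cor:ties} and \ref{cor:interval}.

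Part (iii) follows from Theorem \ref{thm:main} and the bound $n^n$ on the number of matchings.
\end{proof}

For every pair of domains, Theorem \ref{thm:strong} decides whether polynomial size is possible, but it does not always give the rate of growth. For example, with interval orders on one side and general partial orders on the other, we only know that $f(n)$ lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

\begin{thebibliography}{99}

\bibitem{hu}
C.~Hu and V.~K. Garg, ``Characterization of super-stable matchings,'' arXiv:2105.09602, 2021.

\bibitem{kunysz}
A.~Kunysz, ``An algorithm for the maximum weight strongly stable matching problem,'' in \emph{Proc.\ ISAAC}, 2018.

\bibitem{pp}
N.~Pelleriti and S.~Pokutta, ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578, 2026.

\bibitem{irving}
R.~W. Irving, ``Stable marriage and indifference,'' \emph{Discrete Applied Mathematics}, vol.~48, pp. 261--272, 1994.

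\bibitem{vate}
J.~H. Vande Vate, ``Linear programming brings marital bliss,'' \emph{Operations Research Letters}, vol.~8, pp. 147--153, 1989.

\bibitem{rothblum}
U.~G. Rothblum, ``Characterization of stable matchings as extreme points of a polytope,'' \emph{Mathematical Programming}, vol.~54, pp. 57--67, 1992.

\bibitem{ims}
R.~W. Irving, D.~F. Manlove, and S.~Scott, ``Strong stability in the hospitals/residents problem,'' in \emph{Proc.\ STACS}, 2003.

\bibitem{fgk}
L.~Farczadi, K.~Georgiou, and J.~K\"onemann, ``Stable marriage with general preferences,'' \emph{Theory of Computing Systems}, vol.~59, 2016.

\bibitem{cj}
\'A.~Cseh and A.~Juhos, ``Pairwise preferences in the stable marriage problem,'' in \emph{Proc.\ STACS}, 2019; arXiv:1810.00392.

\bibitem{fk}
Y.~Faenza and T.~Kavitha, ``Quasi-popular matchings, optimality, and extended formulations,'' arXiv:1904.05974, 2019.

\bibitem{gjw}
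M.~G\"o\"os, R.~Jain, and T.~Watson, ``Extension complexity of independent set polytopes,'' \emph{SIAM Journal on Computing}, vol.~47, pp. 241--269, 2018.

\bibitem{kow}
A.~R. Karlin, S.~Oveis Gharan, and R.~Weber, ``A simply exponential upper bound on the maximum number of stable matchings,'' in \emph{Proc.\ STOC}, 2018.

\bibitem{palmer}
C.~Palmer and D.~P\'alv\"olgyi, ``At most $3.55^n$ stable matchings,'' arXiv:2011.00915, 2020. See \cite{kwy} for a correction of the constant.

\bibitem{kwy}
K.~Kawarabayashi, H.~Wada, and M.~Yoneda, ``A sub-$3^n$ upper bound on the number of stable matchings,'' arXiv:2611.06604, 2026.

\bibitem{onesided}
``Counting stable matchings: one-sided entropy and sharp stable-pair bounds,'' arXiv:2612.30765, 2026.

\bibitem{mt}
S.~Miyazaki and S.~Tamaki, ``A single-exponential time algorithm for the maximum-cardinality weakly stable matching problem with ties and incomplete lists,'' arXiv:2610.39764, 2026.

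\bibitem{cygan}
M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a, ``Tight lower bounds on graph embedding problems,'' \emph{Journal of the ACM}, vol.~64, no.~3, 2017.

\bibitem{manlove}
D.~F. Manlove, ``The structure of stable marriage with indifference,'' \emph{Discrete Applied Mathematics}, vol.~122, pp. 167--181, 2002.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{Journal of Computer and System Sciences}, vol.~63, pp. 512--530, 2001.

\bibitem{feder}
T.~Feder, ``A new fixed point approach for stable networks and stable marriages,'' \emph{Journal of Computer and System Sciences}, vol.~45, pp. 233--284, 1992.

\bibitem{balas}
E.~Balas, ``Disjunctive programming: properties of the convex hull of feasible points,'' \emph{Discrete Applied Mathematics}, vol.~89, pp. 3--44, 1998.

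\end{thebibliography}

\end{document}
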